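\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\vs}{\varsigma}
\newcommand{\Lam}{\Lambda}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ind}{ind}
\DeclareMathOperator{\vol}{vol}
\newcommand{\pf}{\noindent\textbf{Proof.} }
\newcommand{\epf}{\hfill$\blacksquare$\medskip}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\title{On the Local Extrema of Quartic Polynomial Optimization Problems:
A Dimension-Free Theory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper counts and locates the local minimizers of a sum of $m$
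double-well potentials and a quadratic function on $\R^n$. For $m=1$ at most
one strict local minimizer is nonglobal, but for $m=2$ their number is
unbounded in $n$. We prove that this growth disappears when the $m$ positions
of the wells are perturbed. If they are drawn from a cube of side $\sigma$,
and all other data are arbitrary, then the expected number of strict local
minimizers in a ball is at most $2(m+1)(1+10(m+1)L/\sigma)^m$, where $L$
bounds the quadratic measures on that ball. The dimension $n$ does not appear.
A similar bound holds for saddle points of bounded index and for every
canonical function with bounded Hessian, and in that generality its order is
sharp. The proof shows that all these points solve linear perturbations of one
concave dual problem. As a result, a number of semidefinite programs
independent of $n$ finds all wells of a prescribed depth. We also obtain
dimension-free average bounds for quadratic programs over $m$ ellipsoids and
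for the low Betti numbers of the fibers of a quadratic map.
\end{abstract}

\section{Introduction and Motivation}

Triality theory \cite{GaoBook} seeks to identify the global and local extrema
of a nonconvex function from a dual problem whose dimension is the number of
nonlinear measures. Its model problem is the quartic polynomial
\begin{equation}\label{quartic}
\frac12\sum_{k=1}^m\Big(\frac12x^TB^kx-d_k\Big)^2+\frac12x^TAx-f^Tx,
\qquad x\in\R^n,
\end{equation}
where $A$ and the $B^k$ are symmetric. For this problem Gao and Wu
\cite{GaoWu} determined when the canonical min-max, double-max and double-min
dualities hold. They also showed by an example that a linear perturbation may
recover a minimizer which the dual problem misses.

The dual problem is most useful when $m$ is much smaller than $n$. Yet as soon
as $m<n$, none of the three dualities applies to a local minimizer that is not
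global. Two basic questions therefore remain. Does $m$, rather than $n$,
govern the number of local minimizers? Can they be obtained from a concave
dual problem?

For one well the picture is complete. Mart\'{\i}nez \cite{Martinez} proved that
a quadratic function on a ball has at most one local nonglobal minimizer, and
Xia, Sheu, Fang and Xing \cite{Xia} proved the same for the nonsingular
double-well potential. For two wells, Example 1 below has $2(n-2)$ strict local
minimizers, so no bound in terms of $m$ holds for every instance.

The purpose of this paper is to show that both questions have a positive answer
for every $m$, once the vector $d\in\R^m$ is perturbed. This is a smoothed
analysis in the sense of Spielman and Teng \cite{ST}, in which only $m$ numbers
are random. The matrices and the load $f$ are arbitrary, and minimizers are
counted however shallow they are.

Section 2 reviews the dual problem and earlier work. Section 3 proves an
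extremum principle and a volume inequality, on which everything else rests.
The two main theorems are in Section 4. Section 5 treats quadratic constraints,
and Section 6 gives lower bounds. Two auxiliary lemmas are collected in an
Appendix, which is followed by concluding remarks.

\section{Canonical Duality and the Problem of the Indefinite Branches}

Let $q$ and $\Lam_1,\dots,\Lam_m$ be real polynomials of degree at most two on
$\R^n$. With $\hat x=(x,1)\in\R^{n+1}$, write
\[
q(x)=\tfrac12\hat x^T\hat A\hat x,\qquad
\Lam_k(x)=\tfrac12\hat x^T\hat B^k\hat x ,
\]
where $\hat A$ and $\hat B^k$ are symmetric. Their upper left $n\times n$
blocks are denoted by $A$ and $B^k$. Let $V\in C^2(\R^m)$ satisfy
$\|\nabla^2V\|\le1$, where $\|\cdot\|$ is the operator norm. Convexity of $V$
is not required. We study
\begin{equation}\label{primal}
\Pi(x;d)=V(\Lam(x))-\la d,\Lam(x)\ra+q(x),\qquad d\in\R^m .
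\end{equation}
When $V(\xi)=\frac12|\xi|^2$ and the $\Lam_k$ are quadratic forms, this is
(\ref{quartic}) up to a constant. We call this the \emph{quartic case}.

Put $F(x)=[\nabla\Lam_1(x),\dots,\nabla\Lam_m(x)]$ and
$G(\vs)=A+\sum_k\vs_kB^k$. A point $x$ is critical for $\Pi(\cdot\,;d)$ if and
only if, for some $\vs\in\R^m$,
\begin{equation}\label{crit}
\nabla q(x)+F(x)\vs=0,\qquad \nabla V(\Lam(x))-\vs=d .
\end{equation}
The first equation is linear in $x$, with matrix $G(\vs)$. When $G(\vs)$ is
nonsingular we denote its solution by $x(\vs)$, and with $x=x(\vs)$ we define
\[
t(\vs)=q(x)+\la\vs,\Lam(x)\ra,\qquad
\delta(\vs)=\nabla V(\Lam(x))-\vs,\qquad
S(\vs)=F(x)^TG(\vs)^{-1}F(x).
\]
Thus $x(\vs)$ is a critical point of $\Pi(\cdot\,;\delta(\vs))$.
Differentiation with respect to $\vs$ gives
\begin{equation}\label{deriv}
Dx=-G^{-1}F,\qquad \nabla t=\Lam(x),\qquad \nabla^2t=-S,\qquad
D\delta=-\big(I+\nabla^2V(\Lam(x))\,S\big).
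\end{equation}
In the quartic case the canonical dual function is
$\Pi^{\rm d}(\vs)=t(\vs)-\frac12|\vs|^2-\la d,\vs\ra$, and its gradient is
$\delta(\vs)-d$.

Let $\ind M$ be the number of negative eigenvalues of a symmetric matrix $M$.
The index of a critical point is that of its Hessian. At a solution of
(\ref{crit}), the Hessian $\nabla^2\Pi=G+F\,\nabla^2V\,F^T$ agrees with $G$ on
$\ker F^T$, a subspace of codimension at most $m$. Hence
\begin{equation}\label{index}
\ind G(\vs)\le\ind\nabla^2\Pi(x;d)+m .
\end{equation}

\begin{remark}[The Open Problem]
The triality theorems of \cite{GaoWu} concern the two cases $G\succeq0$ and
$G\prec0$. In the first, the critical point of (\ref{quartic}) is a global
minimizer. By (\ref{index}), the second cannot occur at a local minimizer when
$m<n$. All local nonglobal minimizers then lie on the branches
$1\le\ind G\le m$, where the dual function is in general neither concave nor
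convex. The problem is to control these branches.
\end{remark}

\begin{remark}[Earlier Bounds]
The general bounds known to us grow with $n$. A generic quadratic program with
$m$ active quadratic constraints has $2^m\binom nm$ complex critical points
\cite{NR}. Exact methods for $m$ quadratic constraints are polynomial for fixed
$m$, with running times of the form $n^{O(m)}$ at best
\cite{Barvinok93,GP,Bienstock}. The Betti numbers of an intersection of $m$
quadrics are at most $n^{O(m)}$ \cite{Barvinok97}, and their sum has maximal
order $n^{m-1}$ in projective space \cite{Lerario}. Pasechnik and Shapiro asked
whether the number of components is bounded in terms of $m$ alone. Degtyarev,
Itenberg and Kharlamov \cite{DIK} showed that it can be of order $n^2$ for
$m=3$. Average Betti numbers have been studied when all coefficients are random
\cite{LL}. Quantitative Sard estimates do apply to a fixed polynomial map, but
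their constants grow with the dimension \cite{LRT}.
\end{remark}

We count critical points in the open unit ball $\B$ of $\R^n$. Any ellipsoid
can be brought to this form by an affine change of variables. Define
\begin{align*}
\calS_\kappa&=\{\vs\in\R^m \mid \det G(\vs)\ne0,\ \ind G(\vs)\le\kappa,\
x(\vs)\in\B\},\\
Z_r&=\big\{\big(\tfrac12\tr \hat B^k\Gamma\big)_{k=1}^m \ \big|\
0\preceq\Gamma\preceq I,\ \tr\Gamma\le r\big\},\qquad
L=\tfrac12\max_k\|\hat B^k\| .
\end{align*}
The set $\calS_\kappa$ is open. The set $Z_r$ is compact and convex, does not
depend on $q$, and lies in $[-rL,rL]^m$. We have $|\Lam_k|\le2L$ on $\B$, and
in the quartic case $L=\max_k\sup_\B|\Lam_k|$. We assume $L>0$.

We shall use the area formula \cite{EG}: if $\Theta$ is a $C^1$ map from an
open subset of $\R^p$ to $\R^p$ and $E$ is a Borel subset of its domain, then
$\int_E|\det D\Theta|=\int\#(E\cap\Theta^{-1}(y))\dd y$. Upper bounds for
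integrals of counting functions are proved for upper integrals, so their
measurability plays no role.

\section{A Concave Dual Problem for All Branches: Volume Theorem}

Let $e$ be the last unit vector of $\R^{n+1}$, and put
\[
H(\vs,t)=\hat A+\sum_{k=1}^m\vs_k\hat B^k-2t\,ee^T .
\]
For a symmetric matrix $H$, let $P(H)$ be the sum of its negative eigenvalues.
Diagonalizing $H$ shows that
\begin{equation}\label{fan}
P(H)=\min_{0\preceq\Gamma\preceq I}\tr H\Gamma
=\max\{-\tr X \mid X\succeq0,\ H+X\succeq0\}.
\end{equation}
Fix $c>0$. For $\eta\in\R^m$ and $0<\eta_0<1$, consider the problem
\[
(\mathcal D_{\eta,\eta_0}):\quad
\max\Big\{\Phi(\vs,t)=2P(H(\vs,t))-\frac c2|\vs|^2-\la\eta,\vs\ra+4\eta_0t
\ \Big|\ (\vs,t)\in\R^{m+1}\Big\}.
\]
By (\ref{fan}), $\Phi$ is concave and the problem is a semidefinite program.
The inequality $P(H)\le\min(0,e^THe)$ shows that $\Phi\to-\infty$ at infinity,
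so a maximizer exists. Its $\vs$-component is unique because $c>0$. For
$c=1$ and $(\eta,\eta_0)=(d,\frac14)$, this is the canonical dual problem of
(\ref{quartic}) on $\{G\succeq0\}$, with the constraint $H\succeq0$ replaced by
a penalty. The other choices of $(\eta,\eta_0)$ are linear perturbations of it.

Suppose that $G(\vs)$ is nonsingular, and write $x=x(\vs)$ and
$H=H(\vs,t(\vs))$. The first $n$ entries of $H\hat x$ vanish by (\ref{crit}),
and $\hat x^TH\hat x=0$ by the definition of $t(\vs)$. Therefore
\begin{equation}\label{kernel}
H\hat x=0 .
\end{equation}
In the basis formed by the first $n$ unit vectors and $\hat x$, the form $H$
has the matrix $\mathrm{Diag}(G,0)$. So $\ind H=\ind G$, and $\ker H$ is
spanned by $z_0=\hat x/|\hat x|$. Let $\Gamma_-$ be the orthogonal projector
onto the negative spectral subspace of $H$. For $0<\tau<1$ define
\begin{equation}\label{theta}
\Gamma=\Gamma_-+\tau z_0z_0^T,\qquad
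\eta_k=2\tr\hat B^k\Gamma-c\,\vs_k,\qquad \eta_0=e^T\Gamma e,
\end{equation}
and set $\Theta(\vs,\tau)=(\eta,\eta_0)$. Since $e^Tz_0\neq0$, we have
$0<\eta_0<1$. The negative, zero and positive parts of the spectrum of $H$ stay
separated under small changes of $\vs$, so $\Theta$ is smooth.

\begin{theorem}[Extremum Principle]\label{principle}
Let $G(\vs)$ be nonsingular and $(\eta,\eta_0)=\Theta(\vs,\tau)$. Then
$(\vs,t(\vs))$ solves $(\mathcal D_{\eta,\eta_0})$. Moreover, $\Theta$ is
injective on $\{\det G\ne0\}\times(0,1)$.
\end{theorem}

\pf For all $(\vs',t')$ we have $P(H(\vs',t'))\le\tr H(\vs',t')\Gamma$, with
equality at $(\vs,t(\vs))$. Substituting (\ref{theta}), we get
\[
\Phi(\vs',t')\le2\tr\hat A\Gamma+c\la\vs,\vs'\ra-\frac c2|\vs'|^2
=\Phi(\vs,t(\vs))-\frac c2|\vs'-\vs|^2 .
\]
This proves the first claim, and shows that $(\eta,\eta_0)$ determines $\vs$.
The equation $\eta_0=e^T\Gamma_-e+\tau|\hat x|^{-2}$ then determines $\tau$.
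\epf

Any point maximizes some linear perturbation of a finite concave function, so
Theorem \ref{principle} says little by itself. The essential fact is
quantitative: a piece of a branch occupies a volume in the space of
perturbations that is at least a fixed multiple of the volume of parameters $d$
which it covers.

\begin{theorem}[Volume Theorem]\label{volume}
For every $\kappa\ge0$ the following statements hold.

(A) If $c=1$ and $E\subset\calS_\kappa$ is a Borel set, then
\begin{equation}\label{volA}
\int_{\R^m}\#\{\vs\in E\mid\delta(\vs)=d\}\dd d
\le2(m+1)\vol\Theta\big(E\times(0,1)\big).
\end{equation}

(B) We have
\begin{equation}\label{volB}
\int_{\R^m}\#\{\vs\in\calS_\kappa\mid\Lam(x(\vs))=d\}\dd d
\le2(m+1)\,4^m\vol Z_{\kappa+1}.
\end{equation}
\end{theorem}

\pf Fix $c>0$, $\vs\in\calS_\kappa$ and $\tau\in(0,1)$. Complete $z_0$ to an
orthonormal basis $z_0,\dots,z_n$ of eigenvectors of $H$, with eigenvalues
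$\lambda_0=0$ and $\lambda_1,\dots,\lambda_n\ne0$. Then
$\Gamma z_i=a_iz_i$, where $a_i$ equals $1$, $\tau$ or $0$ according as
$\lambda_i$ is negative, zero or positive. By (\ref{deriv}), the partial
derivatives of $\vs\mapsto H(\vs,t(\vs))$ are
\[
C^k=\hat B^k-2\Lam_k(x)\,ee^T,\qquad\text{and so}\qquad z_0^TC^kz_0=0 .
\]
For $\theta\in\R^m$, let a dot denote the derivative with respect to $\vs$ in
the direction $\theta$, and put $C=\sum_k\theta_kC^k$.

We first compare $S$ with a positive semidefinite matrix. Differentiating
(\ref{kernel}) gives $C\hat x=-Hv$, where $v=(\dot x,0)$. Since
$\dot x=-G^{-1}F\theta$,
\[
\theta^TS\theta=\dot x^TG\dot x=v^THv
=\sum_{i=1}^n\frac{(z_i^TC\hat x)^2}{\lambda_i}.
\]
Define the symmetric $m\times m$ matrix $T=T(\vs)$ by
\begin{equation}\label{T}
\theta^TT\theta=\sum_{i=1}^n\frac{(z_i^TC\hat x)^2}{|\lambda_i|}
=v^T(H^2)^{1/2}v .
\end{equation}
It is continuous in $\vs$, and $-T\preceq S\preceq T$.

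Next we differentiate $\Gamma$. Subscripts $i,l$ refer to the basis
$z_0,\dots,z_n$ at the fixed point $\vs$. From $H\Gamma=\Gamma H$ we obtain
\[
(\lambda_i-\lambda_l)\,\dot\Gamma_{il}=(a_i-a_l)\,C_{il}.
\]
If $a_i=a_l$, then $\dot\Gamma_{il}=0$. Indeed, a smooth family of projectors
$R$ satisfies $R\dot RR=0$ and $(I-R)\dot R(I-R)=0$. For each of the projectors
$\Gamma_-$ and $z_0z_0^T$, the vectors $z_i,z_l$ are both in the range or both
in the kernel. Consequently
\[
\dot\Gamma_{il}=-w_{il}C_{il},\qquad
w_{il}=\begin{cases}\dfrac{a_l-a_i}{\lambda_i-\lambda_l}&\text{if }a_i\ne a_l,\\[6pt]
0&\text{if }a_i=a_l.\end{cases}
\]
The weights $w_{il}$ are symmetric and nonnegative, because $a_i$ is a
nonincreasing function of $\lambda_i$. With $\mu=\min(\tau,1-\tau)$, we also
have $w_{i0}\ge\mu/|\lambda_i|$ for $i\ge1$. Let $M$ be the $m\times m$ matrix
with entries
\[
M_{kk'}=-2\tr\Big(C^k\frac{\partial\Gamma}{\partial\vs_{k'}}\Big)
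=2\sum_{i,l}w_{il}\,C^k_{il}\,C^{k'}_{il}.
\]
It is symmetric. In $\theta^TM\theta$ every term is nonnegative, so we may keep
only those with $i=0$ or $l=0$. Since $|\hat x|^2<2$, this yields
\begin{equation}\label{MT}
\theta^TM\theta\ge4\mu\sum_{i=1}^n\frac{(z_i^TCz_0)^2}{|\lambda_i|}
=\frac{4\mu}{|\hat x|^2}\,\theta^TT\theta\ge2\mu\,\theta^TT\theta .
\end{equation}

We can now estimate the Jacobian of $\Theta$. In the matrix $D\Theta$, subtract
$4\Lam_k(x)$ times the row of $\eta_0$ from the row of $\eta_k$. The new row
is the differential $2\tr(C^k\dd\Gamma)-c\dd\vs_k$. Its $\tau$-entry is
$2z_0^TC^kz_0=0$. The matrix therefore becomes
\[
\begin{pmatrix}-(cI+M)&0\\ *&|\hat x|^{-2}\end{pmatrix}.
\]
By (\ref{MT}) and $2\mu\le1$, we have $cI+M\succeq2\mu(cI+T)$. Thus
$|\det D\Theta|\ge\frac12(2\mu)^m\det(cI+T)$. Since
$\int_0^1(2\mu)^m\dd\tau=1/(m+1)$ and $\Theta$ is injective, the area formula
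gives
\begin{equation}\label{key}
\int_E\det(cI+T)\dd\vs\le2(m+1)\vol\Theta\big(E\times(0,1)\big)
\end{equation}
for every Borel set $E\subset\calS_\kappa$.

To prove (A), note that the left side of (\ref{volA}) equals
$\int_E|\det(I+\nabla^2V\,S)|\dd\vs$, by (\ref{deriv}) and the area formula.
By Lemma \ref{det} in the Appendix, the integrand is at most $\det(I+T)$. Now
apply (\ref{key}) with $c=1$.

Finally, the left side of (\ref{volB}) equals
$\int_{\calS_\kappa}|\det S|\dd\vs$, and $|\det S|\le\det(cI+T)$ by the same
lemma. Let $E\subset\calS_\kappa$ be a bounded Borel set. Since
$\tr\Gamma\le\kappa+1$,
\[
\Theta\big(E\times(0,1)\big)\subset(4Z_{\kappa+1}-c\overline E)\times(0,1).
\]
As $c\to0$, the volume of the right side tends to $4^m\vol Z_{\kappa+1}$,
because $Z_{\kappa+1}$ is compact. By (\ref{key}), $\int_E|\det S|\dd\vs$ is at
most the right side of (\ref{volB}). Exhausting $\calS_\kappa$ by bounded sets
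proves (B). \epf

\begin{remark}[Sources of the Method]
Formula (\ref{fan}) is a variant of Ky Fan's principle, see \cite{OW}, and the
expression for $\dot\Gamma$ is standard perturbation theory. For $\kappa=0$ the
map $\vs\mapsto-\Lam(x(\vs))$ is monotone, and a volume bound follows from
Minty's parametrization \cite{Minty}. Convex functions are used to control
determinants of indefinite Hessians in the theory of d.c.\ functions
\cite{PR}. A discrete relative of Theorem \ref{volume} is Clarkson's bound for
the local minima of a low level in a hyperplane arrangement, which does not
depend on the number of hyperplanes \cite{Clarkson}.
\end{remark}

\section{Dimension-Free Theory of the Local Extrema}

In this section $c=1$. Call $q$ \emph{generic} if, for almost every $d$, the
matrix $G(\vs)$ is nonsingular at every solution of (\ref{crit}). By Lemma
\ref{generic}, any $q$ becomes generic after adding a small multiple of $|x|^2$
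that makes $A$ nonsingular, and then almost any linear function.

For an integer $j\ge0$, let $N_j(d)$ be the number of points of $\B$ that are
strict local minimizers of $\Pi(\cdot\,;d)$ or nondegenerate critical points of
index at most $j$. In particular, $N_0(d)$ is the number of strict local
minimizers in $\B$.

\begin{theorem}[Counting Theorem]\label{count}
Let $n$, $q$, $\Lam$ and $V$ be as in Section 2, with no genericity assumption.
Let $Q\subset\R^m$ be compact, and put
\[
Y=Q+4Z_{j+m+1}-\nabla V\big(\Lam(\overline\B)\big).
\]
Then
\begin{equation}\label{count1}
\int_QN_j(d)\dd d\le2(m+1)\vol Y .
\end{equation}
In particular, if $d$ is uniformly distributed in any axis-parallel cube of
side $\sigma$, then
\begin{equation}\label{count2}
\mathbb E\,N_j(d)\le2(m+1)\Big(1+\frac{10(j+m+1)L}{\sigma}\Big)^m .
\end{equation}
\end{theorem}

\pf Put $r=j+m+1$. Suppose first that $q$ is generic, and let
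$E=\{\vs\in\calS_{j+m}\mid\delta(\vs)\in Q\}$. By (\ref{index}), for almost
every $d\in Q$, each critical point in $\B$ of index at most $j$, degenerate or
not, equals $x(\vs)$ for some $\vs\in E$ with $\delta(\vs)=d$. For $\vs\in E$,
formula (\ref{theta}) reads
\[
\eta=\big(2\tr\hat B^k\Gamma\big)_{k=1}^m+\delta(\vs)-\nabla V(\Lam(x(\vs))),
\qquad\tr\Gamma\le r .
\]
Hence
\begin{equation}\label{range}
\Theta\big(E\times(0,1)\big)\subset Y\times(0,1).
\end{equation}
By (\ref{volA}), the integral over $Q$ of the number of all these critical
points is at most $2(m+1)\vol Y$.

For arbitrary $q$, choose generic $q_\nu\to q$. Fix $d$ and finitely many of
the points counted by $N_j(d)$, and surround them by disjoint small closed
balls in $\B$. For large $\nu$, each ball contains a critical point of index at
most $j$ of the function formed with $q_\nu$. At a nondegenerate point this
follows from the implicit function theorem. At a strict local minimizer it
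follows by minimizing over the ball. Since $Y$ does not depend on $q$, Fatou's
lemma gives (\ref{count1}).

Now let $Q$ be a cube of side $\sigma$. The set $4Z_r$ lies in a cube of side
$8rL$. Since $\nabla V$ is $1$-Lipschitz, $\nabla V(\Lam(\overline\B))$ lies in
a cube of side $4\sqrt mL\le2rL$. Thus $Y$ lies in the cube of side
$\sigma+10rL$ whose center is that of $Q-\nabla V(0)$. This proves
(\ref{count2}). \epf

\begin{remark}[Other Distributions]
The same proof gives $2(m+1)\prod_k(1+10rL/\sigma_k)$ for a box with sides
$\sigma_k$. A unimodal density $\rho$ on $\R$ is the mixture, with weights
$|I_s|\dd s$, of the uniform densities on the intervals $I_s=\{\rho>s\}$. Under
this mixture the mean of $1/|I_s|$ is $\sup\rho$. So (\ref{count2}) holds
whenever the $d_k$ are independent with unimodal densities bounded by
$1/\sigma$. This includes Gaussian perturbations.
\end{remark}

\begin{remark}[The Quartic Case]
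Three consequences for (\ref{quartic}) are worth recording.

(i) If $|\Lam(x)|\ge\gamma|x|^2$ for some $\gamma>0$, the identity
$2|\Lam|^2-2\la d,\Lam\ra+x^TAx-f^Tx=0$ confines all critical points to a ball
whose radius depends only on $\gamma$ and on bounds for $\|A\|$, $|f|$ and
$|d|$. Theorem \ref{count} then counts them in the whole of $\R^n$.

(ii) Suppose that $B^k\succeq0$ and $\sum_kB^k\succ0$, and take for $\B$ the
ellipsoid $\{\sum_k\Lam_k<\ell\}$. For $j=0$ the set $Y$ lies in the sum of a
cube of side $\sigma+\ell$ and the simplex
$\{\xi\ge0,\ \sum_k\xi_k\le4(m+1)\ell\}$. This sum has volume
$\sum_k\binom mk(\sigma+\ell)^{m-k}(4(m+1)\ell)^k/k!$. Since
$(m+1)^k/k!\le\exp(m)$ for $k\le m$,
\[
\mathbb E\,N_0\le2(m+1)\exp(m)\,(1+5\ell/\sigma)^m .
\]
No norm or condition number of the data enters.

(iii) Taking $j=n$, the expected number of \emph{all} nondegenerate critical
points in $\B$ is at most $2(m+1)\prod_k(1+\frac52\|B^k\|_{\rm tr}/\sigma)$,
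where $\|\cdot\|_{\rm tr}$ is the trace norm. Indeed, both $Z_r$ and
$\Lam(\overline\B)$ have width at most $\frac12\|B^k\|_{\rm tr}$ in the $k$th
coordinate.
\end{remark}

We turn to the problem of finding the local minimizers of a given instance
$\Pi(\cdot\,;\bar d)$. A \emph{well of depth $\varepsilon$} is a nonempty
compact set $K\subset\B$ such that
\[
\min_{\partial K}\Pi(\cdot\,;\bar d)\ge\min_K\Pi(\cdot\,;\bar d)+\varepsilon .
\]
Every strict local minimizer in $\B$ is the bottom of a well of positive depth.
The value at the bottom may lie arbitrarily far above the global minimum.

Given $\varepsilon>0$, choose a generic $\tilde q$ with
$|\tilde q-q|\le\varepsilon/8$ on $\B$. Let $Q$ be the cube of side
$\sigma=\varepsilon/(4mL)$ centered at $\bar d$, and let $Y'$ be the cube of
side $\sigma+10(m+1)L$ centered at $\bar d-\nabla V(0)$. A \emph{trial}
consists of the following steps, with $\tilde q$ in place of $q$.
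\begin{enumerate}
\item Draw $(\eta,\eta_0)$ uniformly from $Y'\times(0,1)$.
\item Compute a maximizer $(\vs,t)$ of the concave problem
$(\mathcal D_{\eta,\eta_0})$.
\item If $G(\vs)$ is nonsingular, return $x(\vs)$.
\end{enumerate}

\begin{theorem}[Linear Perturbation Theorem]\label{find}
Let
\[
J=2(m+1)\Big(1+\frac{40m(m+1)L}{\varepsilon}\Big)^m .
\]
For every well $K$ of depth $\varepsilon$, a trial returns with probability at
least $1/J$ a point $x\in K$ such that
\begin{equation}\label{near}
\Pi(x;\bar d)\le\min_K\Pi(\cdot\,;\bar d)+\tfrac34\varepsilon .
\end{equation}
Consequently, a family of pairwise disjoint wells of depth $\varepsilon$ has at
most $J$ members. For $0<p<1$, with probability at least $1-p$, a run of
$\lceil J\ln(J/p)\rceil$ independent trials returns such a point in each
member of the family.
\end{theorem}

\pf Let $\tilde\Pi$ be the function (\ref{primal}) formed with $\tilde q$. The
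symbols $x(\vs)$, $\delta$, $\calS_m$ and $\Theta$ also refer to $\tilde q$.
For $d\in Q$ and $x\in\B$,
\[
|\tilde\Pi(x;d)-\Pi(x;\bar d)|\le m\sigma L+\varepsilon/8=3\varepsilon/8 .
\]
So every minimizer of $\tilde\Pi(\cdot\,;d)$ on $K$ satisfies (\ref{near}). In
particular it is an interior point of $K$, and hence a local minimizer on
$\R^n$. Consider the Borel set
\[
E_K=\{\vs\in\calS_m\mid\delta(\vs)\in Q,\ x(\vs)\in K,\ x(\vs)
\text{ minimizes }\tilde\Pi(\cdot\,;\delta(\vs))\text{ on }K\}.
\]
By (\ref{index}) and genericity, almost every $d\in Q$ belongs to
$\delta(E_K)$. By (\ref{volA}), the set $\Theta(E_K\times(0,1))$ has volume at
least $\sigma^m/(2(m+1))=\vol(Y')/J$. By (\ref{range}) with $j=0$, it lies in
$Y'\times(0,1)$. If the trial draws a point of this set, then Theorem
\ref{principle} shows that it returns $x(\vs)$ with $\vs\in E_K$. This proves
the first assertion.

Disjoint wells give disjoint events, so there are at most $J$ of them. The
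probability that $s$ trials miss one of them is at most $J\exp(-s/J)$. \epf

\begin{remark}
The perturbation in \cite[Example 4]{GaoWu} is applied to the primal function
and is meant to recover a global minimizer. Theorem \ref{find} perturbs the
penalized dual function, and it reaches the nonglobal wells with the same
guarantee as the global one. The theorem counts exact solutions of semidefinite
programs. The size of each program grows with $n$, but their number does not.
\end{remark}

\section{Applications to Quadratic Constraints}

Consider first the minimization of a quadratic function over $m$ ellipsoids,
\begin{equation}\label{qcqp}
\min\{q(x)\mid |R_kx-b_k|^2\le d_k,\ k=1,\dots,m\},
\end{equation}
where the matrices $R_k$ are nonsingular. For $m=1$ this is the trust region
subproblem, and for $m=2$ it is the Celis--Dennis--Tapia problem
\cite{Bienstock,BO}.

\begin{theorem}[Ellipsoidal Constraints]\label{ellipsoids}
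Let $d$ be uniformly distributed in an axis-parallel cube $Q\subset[0,1]^m$ of
side $\sigma$. For all $n$, $q$, $R_k$ and $b_k$, the expected number of strict
local minimizers of (\ref{qcqp}) is at most
\[
2(m+1)\,(1+66m/\sigma)^m .
\]
\end{theorem}

\pf We may assume that the problem with $d=(1,\dots,1)$ is feasible, and we
move the origin to one of its feasible points. Then $|b_k|\le1$, and
$|R_kx|\le2$ whenever $x$ is feasible for some $d\in Q$. Change variables
linearly so that $\sum_kR_k^TR_k=5mI$. All feasible points now lie in $\B$. For
$\Lam_k(x)=|R_kx-b_k|^2$ we have $\hat B^k\succeq0$, and
$\frac12\sum_k\hat B^k\preceq6mI$ by the Cauchy--Schwarz inequality.

Strict local minimizers persist as local minimizers under small changes of $q$.
By Fatou's lemma it suffices to bound the expected number of all local
minimizers for a dense set of $q$. By Lemma \ref{generic}, we may thus assume
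that $A$ is nonsingular and that the following holds for every nonempty
$\mathcal I\subset\{1,\dots,m\}$ and almost every $d_{\mathcal I}$: the Hessian
$G$ of the Lagrangian is nonsingular at every Lagrange point of $q$ on
$\{\Lam_{\mathcal I}=d_{\mathcal I}\}$. By Sard's theorem, almost every
$d_{\mathcal I}$ is also a regular value of $\Lam_{\mathcal I}$.

For such $d$, let $x$ be a local minimizer with active set $\mathcal I$, where
$|\mathcal I|=k\ge1$. Then $x$ is a local minimizer on the manifold
$\{\Lam_{\mathcal I}=d_{\mathcal I}\}$. It has a multiplier $\vs\in\R^k$, and
$G(\vs)$ is positive semidefinite on the tangent space. Hence
$\ind G(\vs)\le k$. We apply (\ref{volB}) to the map $\Lam_{\mathcal I}$. Its
set $Z_{k+1}$ lies in the simplex $\{\xi\ge0,\ \sum_i\xi_i\le6m(k+1)\}$. The
expected number of local minimizers with active set $\mathcal I$ is therefore
at most
\[
2(k+1)\frac{(24m(k+1))^k}{k!\,\sigma^k}\le2(m+1)\Big(\frac{66m}{\sigma}\Big)^k,
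\]
where we used $(k+1)^k/k!\le\exp(k)$. At most one local minimizer has an empty
active set. Summation over $\mathcal I$ completes the proof. \epf

The next result shows that the question of Pasechnik and Shapiro, whose answer
is negative for individual fibers \cite{DIK}, has a positive answer on average
over the fibers of any quadratic map. Betti numbers $\beta_i$ are taken over an
arbitrary field.

\begin{theorem}[Fibers of Quadratic Maps]\label{betti}
Let $X_d=\{x\in\B\mid\Lam(x)=d\}$. For every $j\ge0$,
\[
\int_{\R^m}\sum_{i=0}^j\beta_i(X_d)\dd d\le2(m+1)\,4^m\vol Z_{j+m+1}.
\]
If the $\Lam_k$ are quadratic forms and $W$ is the convex hull of
$\Lam(\overline\B)$, then the right side is at most
$2(m+1)\big(4(j+m+1)\big)^m\vol W$.
\end{theorem}

\pf By Lemma \ref{generic} and Sard's theorem, there are points $g_\nu\to0$ in
$\B$ with the following property. For almost every $d$, the set $\Lam^{-1}(d)$
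is a regular fiber, $q_\nu(x)=\frac12|x-g_\nu|^2$ is a Morse function on it,
and $G$ is nonsingular at its critical points.

The function $q_\nu$ is proper and bounded below on the fiber. Let
$X_d^\nu\subset X_d$ be its sublevel set $\{|x-g_\nu|<1-|g_\nu|\}$. By the Morse
inequalities \cite{Milnor}, $\sum_{i\le j}\beta_i(X_d^\nu)$ is at most the
number of critical points in $X_d^\nu$ of index at most $j$. The Hessian at such
a point is the restriction of $G$ to a subspace of codimension $m$, so
$\ind G\le j+m$. Thus (\ref{volB}) gives the asserted bound for $X_d^\nu$.

Every compact subset of $X_d$ lies in $X_d^\nu$ for all large $\nu$. Cycles
that are independent in the homology of $X_d$ are independent in that of any
subspace containing them. Hence
$\beta_i(X_d)\le\liminf_\nu\beta_i(X_d^\nu)$, and Fatou's lemma proves the first
claim. For quadratic forms, the spectral decomposition of $\Gamma$ and the fact
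that $0\in W$ give $Z_r\subset rW$. This proves the second claim. \epf

\section{Examples}

The first example shows that the perturbation of $d$ is needed. The second
shows that the order of (\ref{count2}) cannot be improved.

\medskip\noindent\textbf{Example 1 ($m=2$, $n=s+2$).}
Identify $\R^2$ with $\mathbb C$, and let $x=(z,y)\in\mathbb C\times\R^s$ with
$s\ge2$. Put $\alpha_l=2\pi l/s$ and $b^2=s^{-3}\sinh(1/s)$. Consider the
quartic $\frac12|\Lam-d|^2+q$, where
\[
\Lam(x)=z^2-\sum_{l=1}^s\mathrm e^{\ii\alpha_l}y_l^2,\qquad
q(x)=-|z|^2+\cosh(1/s)\,|y|^2-2b\sum_{l=1}^sy_l .
\]
We claim that for every $|d|\le1/(2s)$ it has at least $2s$ strict local
minimizers in the ball $|x|^2<11$.

Let $u_l(\alpha)=\cosh(1/s)-\cos(\alpha-\alpha_l)$, so that
$u_l\ge1/(2s^2)$. Summing the Fourier series of the Poisson kernel over the
$\alpha_l$ gives
\[
h(\alpha):=\sum_{l=1}^s\frac{b^2}{u_l(\alpha)}
=\frac{\sinh1}{s^2(\cosh1-\cos s\alpha)}\le\frac{2.17}{s^2}.
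\]
Put $\psi(\alpha)=-h(\alpha)-\la d,\mathrm e^{\ii\alpha}\ra$. For $z\ne0$ and
$\alpha=\arg z^2$, we have $|z|^2=\la z^2,\mathrm e^{\ii\alpha}\ra$. Completing
squares, we obtain
\begin{equation}\label{squares}
\tfrac12|\Lam-d|^2+q=\tfrac12|\Lam-d-\mathrm e^{\ii\alpha}|^2
+\sum_lu_l\,(y_l-b/u_l)^2+\psi(\alpha)-\tfrac12 .
\end{equation}
From $\alpha_l$ to $\alpha_l\pm\pi/s$, the function $h$ decreases by
$2/(s^2\sinh1)>1.7/s^2$, while $\la d,\mathrm e^{\ii\alpha}\ra$ changes by at
most $\pi/(2s^2)<1.6/s^2$. So $\psi$ has a local minimizer $\alpha$ in each of
the $s$ arcs $|\alpha-\alpha_l|<\pi/s$. It is strict, since $\psi$ is analytic
and not constant.

For such an $\alpha$, set $y_l=b/u_l(\alpha)$. The equation $\psi'(\alpha)=0$
says that $d+\sum_l\mathrm e^{\ii\alpha_l}y_l^2=\rho\,\mathrm e^{\ii\alpha}$
with $\rho$ real, and then
\[
\rho=\cosh(1/s)|y|^2-h(\alpha)+\la d,\mathrm e^{\ii\alpha}\ra>-1 .
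\]
Both solutions of $z^2=(1+\rho)\mathrm e^{\ii\alpha}$ have $\arg z^2=\alpha$
and make the squares in (\ref{squares}) vanish. They therefore give strict
local minimizers. Finally, $|y|^2\le2s^2h\le4.34$ and $|z|^2=1+\rho<6.2$. The
claim is proved.

With $\sigma=1/(2s)$, there are at least $1/\sigma$ strict local minimizers for
every $d$ in a square of side $\sigma$. Adding copies in separate variables and
rescaling $x$, we obtain for each $m\ge2$ a quartic with $L\le6m$ and
\[
N_0(d)\ge\sigma^{-\lfloor m/2\rfloor}
\]
throughout a cube of side $\sigma$. For odd $m$ the last measure is taken to be
zero.

\medskip\noindent\textbf{Example 2 (Arbitrary $m$ and $j$).}
Let $s=\lfloor j/m\rfloor+1$ and $0<a_1<\dots<a_s<\sigma/4$. On $\R^s$ take
\[
\Lam(x)=\tfrac12|x|^2,\qquad q(x)=\tfrac12\sum_{i=1}^sa_ix_i^2,\qquad
V(\xi)=\sigma^2\cos(\xi/\sigma),
\]
and let $|d|\le\sigma/2$. In each period of $V$, the equation $V'(\xi)=d-a_i$
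has one root with $V''(\xi)>0$. If $\xi>0$ is such a root, the two points of
the $i$th axis with $x_i^2=2\xi$ are critical. The Hessian there has the
eigenvalues $2\xi V''(\xi)$ and $a_l-a_i$ for $l\ne i$. These points are
therefore nondegenerate of index $i-1$.

Add $m$ copies in separate variables, and keep the roots with $0<\xi<1/(2m)$.
Then $L=\frac12$, and
\[
N_j(d)\ge\Big(2s\Big\lfloor\frac1{4\pi m\sigma}\Big\rfloor\Big)^m
\qquad\text{for all }d\in[-\sigma/2,\sigma/2]^m .
\]
For fixed $m$ and $\sigma\le1/(4\pi m)$, this and (\ref{count2}) both have the
order $((j+1)/\sigma)^m$. The same construction with $V(\xi)=\frac12\xi^2$ and
$\sigma=1/(4m)$ gives $N_j\ge(2s)^m$ on $[\sigma,2\sigma]^m$. So the order
$j^m$ is attained in the quartic case as well.

\section{Appendix}

The two lemmas below were used in Sections 3--5.

\begin{lemma}\label{det}
Let $S$, $T$ and $W$ be symmetric $m\times m$ matrices with
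$-T\preceq S\preceq T$ and $\|W\|\le1$. Then
\[
|\det S|\le\det T,\qquad|\det(I+WS)|\le\det(I+T).
\]
\end{lemma}

\pf By continuity we may assume that $T\succ0$. Then $S=T^{1/2}KT^{1/2}$ with
$\|K\|\le1$, which gives the first inequality. Put $X=WT^{1/2}$ and
$Y=KT^{1/2}$, so that
\[
I+WS=\begin{pmatrix}I&X\end{pmatrix}\begin{pmatrix}I\\Y\end{pmatrix}.
\]
The Cauchy--Binet formula and the Cauchy--Schwarz inequality give
\[
\det(I+WS)^2\le\det(I+XX^T)\det(I+Y^TY)=\det(I+X^TX)\det(I+Y^TY).
\]
Since $X^TX\preceq T$ and $Y^TY\preceq T$, the second inequality follows. \epf

\begin{lemma}\label{generic}
Suppose that $A$ is nonsingular. Let $\Delta(x,\vs)$ be either
$\nabla V(\Lam(x))-\vs$ or $\Lam(x)$. Then almost every $g\in\R^n$ has the
following property. For almost every $d\in\R^m$, at every solution of
\[
\nabla q(x)+F(x)\vs=g,\qquad\Delta(x,\vs)=d,
\]
both $G(\vs)$ and the Jacobian matrix of the system are nonsingular.
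\end{lemma}

\pf The left sides define a $C^1$ map from $\R^{n+m}$ to itself. The polynomial
$\det G$ does not vanish at $0$, so $\{(x,\vs)\mid\det G(\vs)=0\}$ is a null
set. By the area formula, its image is a null set, and so is the image of the
set where the Jacobian matrix is singular. Fubini's theorem completes the
proof. \epf

\section{Concluding Remarks}

We have shown that the local extrema of a function of $m$ quadratic measures
are governed by $m$ rather than by the number of variables. This holds on
average for all strict local minimizers, and in the worst case for wells of a
given depth. The reason is that the indefinite branches of the canonical dual
problem embed in the subdifferential of a single concave function, with a loss
of volume that depends only on $m$.

Two quantitative questions are not settled here. For the pure quartic
(\ref{quartic}) with $m\ge2$, the best exponent of $1/\sigma$ in
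(\ref{count2}) lies between $\lfloor m/2\rfloor$ and $m$, and we have not
determined it. We also do not know whether, for $j=0$, the factor $m+1$ inside
the $m$th power in (\ref{count2}) can be replaced by an absolute constant.

\end{document}
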